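\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\range}{\mathrm{range}}

\title{A Short Proof of the Eigenvalue Bounds for\\ Double Saddle-Point Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the eigenvalue bounds of Bradley and Greif for block-arrow double saddle-point matrices. The interior bounds are obtained by evaluating the quadratic form on two explicit subspaces whose dimensions add up to the order of the matrix. No eigenvalue equation is manipulated and no block is inverted or factored. The same argument proves the block-tridiagonal bounds, and we also shorten the analysis of a block-diagonal preconditioner.
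\end{abstract}

\section{Introduction}
\label{sec:intro}

Symmetric double saddle-point matrices are indefinite, and the convergence of iterative solvers for them depends on how close their eigenvalues come to zero. Bradley and Greif \cite{bg26} sort these matrices into a block-arrow form and a block-tridiagonal form,
\begin{equation}
\label{eq:forms}
\sA = \begin{bmatrix} A_1 & B_1^T & B_2^T \\ B_1 & -A_2 & 0 \\ B_2 & 0 & -A_3 \end{bmatrix}
\qquad \text{and} \qquad
\sT = \begin{bmatrix} A_1 & B_1^T & 0 \\ B_1 & -A_2 & B_2^T \\ 0 & B_2 & A_3 \end{bmatrix}.
\end{equation}
Here and throughout, the blocks are real, $A_i$ is symmetric of order $n_i$, $A_1 \succ 0$, and $A_2, A_3 \succeq 0$. The central spectral result of their paper, \cite[Theorem 5]{bg26}, encloses the eigenvalues of $\sA$ in one negative and one positive interval, and their new estimates for preconditioned matrices rest on it. Our goal is to prove this theorem as simply as possible.

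Enclosures of this kind go back to Rusten and Winther \cite{rw92} and Silvester and Wathen \cite{sw94} for two blocks, and to \cite{bg23} for $\sT$. The proof in \cite{bg26} gets the two extremal endpoints from a direct estimate of the quadratic form, called the R-matrix method. Most of the work lies in the two interior endpoints. For these it quotes \cite[Lemma 2.2]{sw94}, which is proved by energy estimates on the eigenvalue equations. It combines that result with a lemma on the stacked matrix $[B_1^T \ B_2^T]$, whose proof uses two singular value decompositions, an eigenvalue inequality for products, and the characterization of principal angles by singular values. The signs of the roots of the bounding cubics come from a block-LDL decomposition.

More recently, Bergamaschi and Bergamaschi \cite[Theorems 4 and 5]{bb26} treated arrow matrices with any number of blocks. They eliminate unknowns from the eigenvalue equations in two different ways, apply a lemma on Rayleigh quotients of inverses, and study how the roots of the resulting scalar equations vary with their parameters. Their interior negative bound involves the smallest singular value of the stacked matrix, so a separate estimate by principal angles is still needed to reach the theorem of \cite{bg26}.

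We show that the quadratic form alone yields all four endpoints. Write $u = B_1^Ty + B_2^Tz$. The Rayleigh quotient of $\sA$ is bounded below on the subspace $y=z=0$, and it is bounded above on the subspace $x=-u/d$ for a suitable scalar $d>0$. Counting dimensions then locates every eigenvalue. The inertia is an output of this argument, and no case distinction is needed.

The ingredients are classical. For the extremal bounds we keep the R-matrix estimate of \cite{bg23,bg26}, which already takes one line. The dimension count is the easy half of the Courant--Fischer theorem \cite{hj12}, and the angle enters through the strengthened Cauchy--Schwarz inequality \cite{ev91}. Testing a multiplier against the transposed constraint matrix applied to it is the standard device of inf-sup theory \cite{b74}. Similar graph subspaces are used for Dirac operators under the name of kinetic balance \cite{ls10}, and other variational estimates for saddle-point matrices appear in \cite{vv14}. What we add is the observation that one such subspace, correctly scaled, gives the interior bound with its exact constant.

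Section \ref{sec:bounds} contains the proof for $\sA$, followed by its counterpart for $\sT$. Section \ref{sec:prec} treats a preconditioned block-arrow matrix, and Section \ref{sec:conclusion} offers concluding remarks.

\section{Eigenvalue bounds}
\label{sec:bounds}

In this section we record the counting principle and apply it to each of the forms in \eqref{eq:forms}.

\paragraph{Notation} Norms are Euclidean, eigenvalues are counted with multiplicity, and $v=(x,y,z)$ is a column vector partitioned as in \eqref{eq:forms}. The extreme eigenvalues of $A_i$ are $\mu_i^{\min}$ and $\mu_i^{\max}$. The extreme values of $\|B_i^Tw\|$ over unit vectors $w$ are $\sigma_i^{\min}$ and $\sigma_i^{\max}$; when $B_i$ has full row rank, these are its extreme singular values.

\begin{lemma}[Counting eigenvalues]
\label{lem:count}
Let $M$ be symmetric. If $v^TMv \le \alpha\|v\|^2$ on a subspace $\sV$ of dimension $k$, then $M$ has at least $k$ eigenvalues $\le \alpha$. The same holds with both inequalities reversed.
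\end{lemma}

\begin{proof}
The span of the eigenvectors with eigenvalues $>\alpha$ meets $\sV$ only in $0$, so its codimension is at least $k$. For the reversed statement, consider $-M$.
\end{proof}

\subsection{Block-arrow eigenvalue bounds}
\label{sec:arrow}

Let $\theta_{\min}$ be the smallest principal angle between the row spaces of $B_1$ and $B_2$. By definition, $\cos\theta_{\min}$ is the largest value of $f^Tg$ over $f \in \range(B_1^T)$ and $g \in \range(B_2^T)$ of norm at most one. Set
\begin{equation}
\label{eq:tau}
\tau = \sqrt{1-\cos\theta_{\min}}\,\min\{\sigma_1^{\min},\sigma_2^{\min}\},
\qquad
\nu = \frac12\left(\mu_1^{\max} - \sqrt{(\mu_1^{\max})^2+4\tau^2}\right).
\end{equation}
As in \cite{bg26}, let $p$ and $q$ be the characteristic polynomials of
\[
R_U = \begin{bmatrix}
\mu_1^{\max} & \sigma_1^{\max} & \sigma_2^{\max} \\
\sigma_1^{\max} & -\mu_2^{\min} & 0 \\
\sigma_2^{\max} & 0 & -\mu_3^{\min}
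\end{bmatrix}
\qquad \text{and} \qquad
R_L = \begin{bmatrix}
\mu_1^{\min} & -\sigma_1^{\max} & -\sigma_2^{\max} \\
-\sigma_1^{\max} & -\mu_2^{\max} & 0 \\
-\sigma_2^{\max} & 0 & -\mu_3^{\max}
\end{bmatrix},
\]
respectively. Denote the largest root of $p$ by $p^+$ and the smallest root of $q$ by $q^-_{\min}$.

\begin{theorem}[Eigenvalue bounds for $\sA$]
\label{thm:arrow}
The matrix $\sA$ has $n_2+n_3$ eigenvalues in $[q^-_{\min},\nu]$ and $n_1$ eigenvalues in $[\mu_1^{\min},p^+]$.
\end{theorem}

\begin{proof}
With $u = B_1^Ty+B_2^Tz$, the quadratic form is
\begin{equation}
\label{eq:form}
v^T\sA v = x^TA_1x + 2x^Tu - y^TA_2y - z^TA_3z.
\end{equation}

\noindent{\bf Extremal bounds.} Let $w = (\|x\|,\|y\|,\|z\|)$. Bounding \eqref{eq:form} term by term gives $w^TR_Lw \le v^T\sA v \le w^TR_Uw$. Since $\|w\|=\|v\|$, all eigenvalues lie in $[q^-_{\min},p^+]$.

\medskip
\noindent{\bf Interior bounds.} The definition of the angle gives $2|f^Tg| \le \cos\theta_{\min}\,(\|f\|^2+\|g\|^2)$ for $f=B_1^Ty$ and $g=B_2^Tz$, so
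\begin{equation}
\label{eq:angle}
\|u\|^2 \ge (1-\cos\theta_{\min})(\|f\|^2+\|g\|^2) \ge \tau^2(\|y\|^2+\|z\|^2).
\end{equation}
Put $d = \mu_1^{\max}-\nu > 0$; then $\tau^2 = -\nu d$ by \eqref{eq:tau}. On the subspace $x=-u/d$, of dimension $n_2+n_3$, we have $2x^Tu = -d\|x\|^2 - \|u\|^2/d$, and therefore
\begin{equation}
\label{eq:key}
v^T\sA v \le (\mu_1^{\max}-d)\|x\|^2 - \|u\|^2/d \le \nu\|v\|^2.
\end{equation}
On the subspace $y=z=0$, of dimension $n_1$, we have $v^T\sA v \ge \mu_1^{\min}\|v\|^2$. By Lemma \ref{lem:count}, at least $n_2+n_3$ eigenvalues are $\le\nu$ and at least $n_1$ are $\ge\mu_1^{\min}$. Since $\nu \le 0 < \mu_1^{\min}$, this accounts for all of them.
\end{proof}

\begin{remark}
\label{rem:compare}
Theorem \ref{thm:arrow} contains \cite[Theorem 5]{bg26}. That theorem assumes that $B_1$ and $B_2$ have full row rank and that their row spaces meet only in $0$, which says precisely that $\tau>0$, or $\nu<0$. It is stated with $1-\cos\theta_{\min}$ in place of the square root in \eqref{eq:tau}, and this gives a larger interval. (The square root is already available from \cite[Lemma 4]{bg26}.) The outer endpoints are the same. Indeed, $q^-_{\min}\le\nu<0$ is the negative root of $q$ of largest magnitude, and $p^+\ge\mu_1^{\min}>0$ is the only positive root of $p$, by Lemma \ref{lem:count} applied to $R_U$ on its last two coordinates.
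\end{remark}

\begin{remark}
The proof uses \eqref{eq:angle} only for the pairs $(y,z)$ that parametrize the subspace. If $B_1^T$ and $B_2^T$ have nullities $k_1$ and $k_2$, we may restrict $y$ and $z$ to the orthogonal complements of the kernels. It follows that at least $n_2+n_3-k_1-k_2$ eigenvalues are $\le \nu$, where $\tau$ is now formed from the smallest nonzero singular values.
\end{remark}

\begin{example}
The endpoint $\nu$ is attained for every angle $\theta\in(0,\pi/2]$. Take $A_1=\mu I_2$, $A_2=A_3=0$, $B_1=\sigma\,[1 \ \ 0]$, and $B_2=\sigma\,[\cos\theta \ \ \sin\theta]$, with $\mu,\sigma>0$. For $y=1$ and $z=-1$ we get $B_1u=\tau^2$ and $B_2u=-\tau^2$. Hence $v=(-u/d,1,-1)$ satisfies $\sA v=\nu v$.
\end{example}

\subsection{Block-tridiagonal eigenvalue bounds}
\label{sec:tri}

We now apply the same argument to the bounds of \cite[Theorem 2.2]{bg23}, which are recalled in \cite[Theorem 6]{bg26}. We follow the formulation of \cite{bg23}. Let $\ell$ be the smallest eigenvalue of the first matrix below, and $h$ the largest eigenvalue of the second:
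\[
\begin{bmatrix}
\mu_1^{\min} & -\sigma_1^{\max} & 0 \\
-\sigma_1^{\max} & -\mu_2^{\max} & -\sigma_2^{\max} \\
0 & -\sigma_2^{\max} & \mu_3^{\min}
\end{bmatrix},
\qquad
\begin{bmatrix}
\mu_1^{\max} & \sigma_1^{\max} & 0 \\
\sigma_1^{\max} & -\mu_2^{\min} & \sigma_2^{\max} \\
0 & \sigma_2^{\max} & \mu_3^{\max}
\end{bmatrix}.
\]
Let $\nu_1$ be the value of $\nu$ in \eqref{eq:tau} when $\tau$ is replaced by $\sigma_1^{\min}$, and define the cubic
\[
r(\lambda) = (\mu_1^{\min}-\lambda)\left((\sigma_2^{\min})^2-\lambda(\lambda+\mu_2^{\max})\right) - (\sigma_1^{\max})^2\lambda .
\]

\begin{theorem}[Eigenvalue bounds for $\sT$]
\label{thm:tri}
Suppose that $B_1$ and $B_2$ have full row rank, and let $\rho$ be the smallest positive root of $r$. Then $\sT$ has $n_2$ eigenvalues in $[\ell,\nu_1]$ and $n_1+n_3$ eigenvalues in $[\rho,h]$.
\end{theorem}

\begin{proof}
The quadratic form is
\[
v^T\sT v = x^TA_1x - y^TA_2y + z^TA_3z + 2y^T(B_1x+B_2^Tz),
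\]
and bounding it term by term places the spectrum in $[\ell,h]$.

\medskip
\noindent{\bf Upper bound on negative eigenvalues.} Put $u=B_1^Ty$ and $d=\mu_1^{\max}-\nu_1$. The subspace $z=0$, $x=-u/d$ has dimension $n_2$. Since $\|u\|^2\ge(\sigma_1^{\min})^2\|y\|^2$, the computation \eqref{eq:key} gives $v^T\sT v\le\nu_1\|v\|^2$ on it.

\medskip
\noindent{\bf Lower bound on positive eigenvalues.} Because $r(0)>0>r(\mu_1^{\min})$, the root $\rho$ exists and is less than $\mu_1^{\min}$. Put $a=\mu_1^{\min}-\rho>0$ and $e=\mu_2^{\max}+\rho>0$, so that $r(\rho)=0$ reads $e+(\sigma_1^{\max})^2/a=(\sigma_2^{\min})^2/\rho$. The subspace $y=(B_1x+B_2^Tz)/e$ has dimension $n_1+n_3$, and on it
\[
v^T\sT v-\rho\|v\|^2 \ge a\|x\|^2+e\|y\|^2-\rho\|z\|^2.
\]
The right-hand side is nonnegative, because $B_2^Tz=ey-B_1x$ and the Cauchy--Schwarz inequality give
\[
(\sigma_2^{\min})^2\|z\|^2 \le \left(e\|y\|+\sigma_1^{\max}\|x\|\right)^2 \le \frac{(\sigma_2^{\min})^2}{\rho}\left(e\|y\|^2+a\|x\|^2\right).
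\]
The two dimensions add up to the order of $\sT$, so Lemma \ref{lem:count} finishes the proof.
\end{proof}

\section{Preconditioning}
\label{sec:prec}

The main application of the block-arrow bounds in \cite{bg26} concerns the preconditioner
\[
\sP=\mathrm{blkdiag}(A_1,S_1,S_2), \qquad S_i=A_{i+1}+B_iA_1^{-1}B_i^T,
\]
which extends one of Beik and Benzi \cite{bb18}. In this section we reprove \cite[Theorem 9]{bg26}, with two sums of squares taking the place of its energy estimates.

Assume that $B_1$ and $B_2$ have full row rank, so that $\sP\succ0$. Then $\sP^{-1}\sA$ is similar to $\hat\sA=\sP^{-1/2}\sA\sP^{-1/2}$, a block-arrow matrix with blocks
\[
\hat A_1=I, \qquad \hat B_i=S_i^{-1/2}B_iA_1^{-1/2}, \qquad \hat A_{i+1}=I-\hat B_i\hat B_i^T\succeq0 \qquad (i=1,2).
\]
Let $\hat\tau$ be defined by \eqref{eq:tau} for $\hat B_1$ and $\hat B_2$. As in Remark \ref{rem:compare}, it is at least as large as the constant $\beta$ used in \cite{bg26}.

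\begin{theorem}[Eigenvalue bounds for $\sP^{-1}\sA$]
\label{thm:prec}
If $\sA$ is nonsingular, the eigenvalues of $\sP^{-1}\sA$ lie in
\[
\left[-1,\ \tfrac12\left(1-\sqrt{1+4\hat\tau^2}\right)\right]\cup[1,2).
\]
The eigenvalue $1$ has multiplicity $n_1-\mathrm{rank}\,[B_1^T \ B_2^T]$. This equals $n_1-(n_2+n_3)$ when the row spaces of $B_1$ and $B_2$ meet only in $0$.
\end{theorem}

\begin{proof}
The interior bounds are those of Theorem \ref{thm:arrow} for $\hat\sA$. Put $f=\hat B_1^Ty$ and $g=\hat B_2^Tz$. Substituting $\|y\|^2=\|f\|^2+y^T\hat A_2y$ and $\|z\|^2=\|g\|^2+z^T\hat A_3z$, we obtain from \eqref{eq:form}
\begin{align*}
v^T(\hat\sA+I)v &= \|x+f\|^2+\|x+g\|^2,\\
v^T(2I-\hat\sA)v &= \tfrac12\|x-2f\|^2+\tfrac12\|x-2g\|^2+3y^T\hat A_2y+3z^T\hat A_3z.
\end{align*}
Thus the spectrum lies in $[-1,2]$. If the second expression vanishes, then $x=2f=2g$, $\hat A_2y=0$, and $\hat A_3z=0$. In that case $(0,y,-z)$ is in the kernel of $\hat\sA$, so $y$, $z$, and hence $x$ are zero. This excludes the eigenvalue $2$.

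Finally, suppose $\hat\sA v=v$. The first block row gives $f+g=0$, so $\|v\|^2=v^T\hat\sA v\le\|x\|^2$ and $y=z=0$. A vector $(x,0,0)$ is fixed by $\hat\sA$ exactly when $\hat B_1x=0$ and $\hat B_2x=0$, which gives the multiplicity.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

For both forms of double saddle-point matrices, the interior eigenvalue bounds can be read from the same quadratic form as the extremal ones. It suffices to restrict the form to a subspace on which one block of the vector is a fixed multiple of its coupling term, and then to count dimensions.

The bound $\nu$ is still small when an off-diagonal block is ill conditioned or the two row spaces nearly meet. In such cases the terms involving $A_2$ and $A_3$, which we discarded in \eqref{eq:key}, may be what keeps the spectrum away from zero. Retaining them on the same subspace is a natural way to seek sharper bounds for specific applications.

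\end{document}
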